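\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\PR}{\mathbb P}
\newcommand{\EW}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Testing the Sobolev Regularity of a Root Density\\ Can Be Almost as Hard as Estimating It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ independent draws from a density $f$ on $[0,1]$, we test whether $\sqrt f$ lies in a Sobolev ball $B_s(R)$. The alternative is that it lies in $B_t(R)$, $t<s$, at $L_2$-distance more than $\rho$ from $B_s(R)$. In Gaussian white noise, Gutzeit showed that such a problem has the signal detection rate $n^{-2t/(4t+1)}$ for every $s$, which improves on earlier bounds exactly when $s<2t$. We show that this improvement is lost, up to a logarithm, when one samples from densities that may vanish. If $s>1/2$, $t<s<2t$ and $R$ is large enough, the minimax separation rate is
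$$\rho^\ast\asymp(n\ln n)^{-\frac{s}{2s+1}}.$$
Thus the rate depends on the smoothness of the null hypothesis and not on that of the alternative. If in addition $s\le1$, we determine the effect of a known polynomially small lower bound on $f$. As this bound varies, every exponent between those of estimation and signal detection occurs.

\medskip\noindent
\emph{MSC:} 62G10, 62B15. \emph{Keywords:} minimax testing, Sobolev ball, Hellinger distance, small densities, moment matching.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Let $X_1,\dots,X_n$ be independent with an unknown density $f$ on $[0,1]$, and put $g=\sqrt f$. We write $\PR_g$ for their law and $\|\cdot\|$ for the norm of $L_2[0,1]$. The distance $\|g-g'\|$ between two root densities is their Hellinger distance. The Gaussian counterpart of this experiment is
\begin{equation}\label{wn}
\mathrm dY(x)=g(x)\,\mathrm dx+\frac1{2\sqrt n}\,\mathrm dB(x),\qquad x\in[0,1],
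\end{equation}
where $B$ is a Brownian motion.

\paragraph{Testing problem}
Fix $s>t>0$ and $R>0$, and let $B_r(R)$ be the Sobolev ball of smoothness $r$ defined in Section~\ref{setting}. For a known floor $\kappa\in[0,1]$, let $\cG_\kappa=\{g:\ g\ge\sqrt\kappa,\ \|g\|=1\}$. The main case is $\kappa=0$. We consider
\begin{equation}\label{problem}
H_0:\ g\in\cG_\kappa\cap B_s(R)\qquad\text{vs.}\qquad
H_1:\ g\in\cG_\kappa\cap B_t(R),\ \ \dist(g,B_s(R))>\rho,
\end{equation}
where $\dist$ refers to $\|\cdot\|$. These are the hypotheses of Gutzeit~\cite{Gut}, restricted to root densities. For $\eta\in(0,1)$, the minimax separation distance is
$$\rho_\kappa^\ast(\eta)=\inf\Big\{\rho>0:\ \sup_{H_0}\PR_g(\varphi=1)+\sup_{H_1}\PR_g(\varphi=0)\le\eta\ \text{ for some test }\varphi\Big\}.$$
Tests may be randomised.

\paragraph{Related questions and literature}
The rate for a simple null hypothesis is $n^{-2t/(4t+1)}$, see Ingster~\cite{Ing}. For testing a smoothness ball of densities in $L_2$-distance, Bull and Nickl~\cite{BN} obtained the upper bound
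$$\max\big\{n^{-s/(2s+1)},\,n^{-2t/(4t+1)}\big\},$$
whose first term is the estimation rate under the null. This leaves a gap when $s<2t$. Results on adaptive confidence sets do not settle the gap, because such sets cannot be smaller than the estimation rate. In white noise, Carpentier~\cite{Car} closed it for $B^s_{2,\infty}$-balls and Gutzeit~\cite{Gut} for Sobolev balls. In both cases the first term can be removed.

It is natural to expect the same for \eqref{problem}. Nussbaum~\cite{Nus} proved that sampling and \eqref{wn} are asymptotically equivalent for densities that are bounded away from zero and have H\"older smoothness above $1/2$. Ray and Schmidt-Hieber~\cite{RSH} showed that equivalence fails for small densities. However, they also showed that two simple hypotheses can be consistently distinguished in one model exactly when they can in the other, and they noted that pointwise estimation rates agree up to logarithms.

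We prove that for \eqref{problem} with $\kappa=0$ and large $R$, the two models differ by a power of $n$ throughout the gap $t<s<2t$, however large $t$ is. For $s>1/2$ we find the rate in this gap up to constants. We know of no earlier determination of it.

Several of our tools have a history. Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny~\cite{LNS}, and we use the Poisson form of Wu and Yang~\cite{WY}. Matching priors of very unequal size occur in tolerant testing of discrete distributions~\cite{CJKL}; see \cite{DKW} for tolerance in Hellinger distance. Perturbations of a low density plateau are used in~\cite{GP}. The effective sample size $n\ln n$ is familiar from discrete functionals, including power sums~\cite{JVHW,WY}, and from entropy estimation for densities of smoothness at most two~\cite{HJWW}. Our test uses collision counts as in~\cite{GR}, and a telescoping sum like that of multilevel Monte Carlo~\cite{Gil}. Its main new component is an estimator of $\sqrt f$ whose bias is small on $B_s(R)$ for every $s>1/2$ and can be bounded from the data.

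\section{Setting}\label{setting}

We write $L=\ln n$ and $p=\lceil s\rceil$. Positive constants $c,C$ may change from line to line. They may depend on $s,t,R$ and on the norms and functions fixed below, but not on $n$, $\kappa$, $g$ or the tuning parameter $y$. Statements for large $n$ are uniform in $\kappa,g,y$.

\paragraph{Sobolev balls}
For $r\in\{s,t\}$, let $\|\cdot\|_{\mathcal B_r}$ be any Hilbert norm equivalent to that of $H^r[0,1]$, and let $B_r(R)=\{h:\|h\|_{\mathcal B_r}\le R\}$. An example is the wavelet norm of~\cite{Gut}, for a sufficiently regular basis from~\cite{CDV}. We set $\|\cdot\|_{\mathcal B_0}=\|\cdot\|$. The lower bound uses the following condition, which holds for all large $R$.
\begin{itemize}
\item[(A)] Some $g_\ast\in\cG_0$ vanishes on an interval $I_\ast$ of positive length and satisfies $\|g_\ast\|_{\mathcal B_s}<R$ and $\|g_\ast\|_{\mathcal B_t}<R$.
\end{itemize}

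Let $[h]_{r,Q}$ be the Sobolev--Slobodeckij seminorm of order $r$ on an interval $Q$. Over disjoint intervals, its squares sum to at most $C\|h\|_{H^r}^2$. Write $\|\cdot\|_Q$ for the norm of $L_2(Q)$, and $\osc_Qh=\sup_Qh-\inf_Qh$. By the Bramble--Hilbert lemma~\cite{DS}, there is a polynomial $\pi$ of degree less than $\lceil r\rceil$ with
\begin{equation}\label{BH}
\|h-\pi\|_Q\le C|Q|^r[h]_{r,Q}.
\end{equation}
If $r>1/2$, it can be chosen so that, for every partition of $Q$ into intervals $A$,
\begin{equation}\label{BH2}
\sup_Q|h-\pi|^2+\sum_A\osc_A(h-\pi)^2\le C|Q|^{2r-1}[h]_{r,Q}^2.
\end{equation}
Indeed, for $Q=[0,1]$ the lemma bounds the $H^r$-norm of $u=h-\pi$ by $C[h]_{r,Q}$, and Morrey's inequality gives $\osc_A(u)^2\le C[u]^2_{r\wedge1,A}$. The general case follows by scaling.

\paragraph{Dyadic averages}
Let $\cI_j$ be the set of dyadic intervals of length $2^{-j}$. Write $h_I$ for the mean of $h$ on $I$, and $o_I(h)=\|h-h_I\|_I$. Let $\Pi_jh$ equal $h_I$ on each $I\in\cI_j$, and put
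$$S_jh=(\Pi_jh^2)^{1/2},\qquad f_j=\Pi_jf,\qquad g_j=S_jg=\sqrt{f_j}.$$
By the reverse triangle inequality, $S_j$ is a contraction of $L_2(I)$ for each dyadic $I$ of level at most $j$. It fixes nonnegative constants.

\paragraph{Discrete observation scheme}
Put $m=n/8$. Draw four independent Poisson$(m)$ numbers and use them as the sizes of disjoint subsamples. Their sum exceeds $n$ with probability tending to zero. For the upper bound we may therefore assume that we observe four independent Poisson processes $N^{(1)},\dots,N^{(4)}$ of intensity $mf$. The count $N_I^{(i)}$ in an interval $I$ has mean $\lambda_I=m\int_If$.

\section{Main results}

\subsection{Upper Bound}

\paragraph{The test}
Let $s>1/2$ and fix $y\in[1,L]$. With the convention $0^{-s}=\infty$, define
\begin{gather*}
\varrho_0=\begin{cases}\min\{(my)^{-s/(2s+1)},(\kappa my)^{-s}\},&s\le1,\\ (my)^{-s/(2s+1)},&s>1,\end{cases}\\
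E=e^{110y}L^5,\qquad \varrho=\varrho_0+E\,m^{-2t/(4t+1)},\qquad U=my\varrho^2,\qquad a_j^2=\frac{2^j}{my}.
\end{gather*}
We assume $\varrho\le1$, since $H_1$ is empty for $\rho\ge1$. Let $j_0$ and $J$ be the largest integers with
$$2^{j_0}\le\max\{U,\varrho^{-1/s}\},\qquad 2^J\le(U/E)^2.$$
If $U\ge\varrho^{-1/s}$ (\emph{Case I}), put $j_1=j_0$. Otherwise (\emph{Case II}), put $j_1=0$. Only Case I occurs when $\kappa=0$. Further let
$$\ell=\lceil\log_2(2p)\rceil,\qquad J'=J+\ell,\qquad j_2=J'+\lceil(\log_2n)/(t\wedge1)\rceil.$$

The square root of a Poisson mean has no unbiased estimator, so we smooth it. Fix an even probability density $K$ whose Fourier transform is smooth and supported in $[-1,1]$. One may take the normalised square of the inverse transform of an even bump on $[-1/2,1/2]$. The functions
$$\Psi_1(w)=\int|x|K(w-x)\,\mathrm dx,\qquad \Psi_2(w)=\int(1+x^2)^{-2}K(w-x)\,\mathrm dx$$
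are even and entire. For $\Psi(w)=\sum_k\psi_kw^{2k}$ and $z>0$, let
$$\widehat\Psi^{z}(N)=\sum_k\psi_kz^k(N)_k,\qquad (N)_k=N(N-1)\cdots(N-k+1).$$
If $N$ is Poisson$(\lambda)$, this is unbiased for $\Psi(\sqrt{z\lambda})$, see Lemma~\ref{poisson}. In place of $g$ we estimate
\begin{equation}\label{gtilde}
\widetilde g=a_{j_1}\Psi_1\Big(\frac{g_{j_1}}{a_{j_1}}\Big)+\sum_{j=j_1}^{j_2-1}a_j\Big[\Psi_1\Big(\frac{g_{j+1}}{a_j}\Big)-\Psi_1\Big(\frac{g_j}{a_j}\Big)\Big].
\end{equation}
For $i=1,2$, replace $\Psi_1(g_j/a_j)$ by $\widehat\Psi_1^{y}(N_I^{(i)})$ on each $I\in\cI_j$, and replace $\Psi_1(g_{j+1}/a_j)$ by $\widehat\Psi_1^{2y}(N_I^{(i)})$ on each $I\in\cI_{j+1}$. This gives independent unbiased estimators $\widehat g^{(1)},\widehat g^{(2)}$ of $\widetilde g$.

The first statistic measures the distance from $\widetilde g$ to the null ball. Let $P$ be the orthogonal projection onto the functions that are polynomials of degree less than $p$ on each interval of $\cI_J$. The set $PB_s(R)$ is an ellipsoid. Write it as $\Sigma^{1/2}\mathbb B$, where $\mathbb B$ is the unit ball of the range of $P$ and $\Sigma$ is positive semidefinite. Put
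$$M_\mu=\mu(\Sigma+\varrho^2+\mu)^{-1},\qquad
W=\max_{\mu\in2^{\mathbb Z}\cap[n^{-3},n]}\big\{\langle P\widehat g^{(1)},M_\mu P\widehat g^{(2)}\rangle-\mu\big\}.$$

The second statistic checks that $\widetilde g$ is close to $g$. For $A\in\cI_j$ with $j_1\le j\le J$, let
\begin{gather*}
D_A=\frac{\|f_{J'}-f_A\|_A^2}{|A|},\qquad \cN_A=\frac{D_A}{(f_A+a_j^2)^2},\qquad \cN_j=\sum_{A\in\cI_j}\cN_A,\\
\theta_j=\min\{1,2^{j-j_0}\},\qquad w_j=(1+|j-j_0|)^2\theta_j^2,\qquad \cN=\sum_{j=j_1}^Jw_j\cN_j.
\end{gather*}
Thus $\cN$ adds up the squared relative oscillations of $f$ over many scales. We estimate it, up to constant factors, by
$$T=\sum_{j=j_1}^Jw_j\sum_{A\in\cI_j}y^2\,\widehat\Psi_2^{y}(N_A^{(3)})\,V_A,\qquad
V_A=2^{J'-j}\sum_{I\in\cI_{J'},\,I\subset A}(N_I^{(4)})_2-(N_A^{(4)})_2.$$
With constants $C_1,C_2$ chosen in Section~\ref{conclusion}, the test is
\begin{equation}\label{test}
\varphi=1-\mathbf 1\{T\le C_1U\}\,\mathbf 1\{W\le C_2\varrho^2\}.
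\end{equation}

\begin{thm}\label{UB}
Let $s>1/2$, $0<t<s$, $R>0$ and $\eta\in(0,1)$. There are $C$ and $n_0$ such that, for all $n\ge n_0$, $\kappa\in[0,1]$ and $y\in[1,\ln n]$,
$$\rho_\kappa^\ast(\eta)\le C\Big((ny)^{-\frac s{2s+1}}+e^{110y}(\ln n)^5\,n^{-\frac{2t}{4t+1}}\Big).$$
If $s\le1$, the first term may be replaced by $\min\{(ny)^{-s/(2s+1)},(\kappa ny)^{-s}\}$.
\end{thm}

\subsection{Remark on the relation to \cite{Gut}}

The test of~\cite{Gut} rests on unbiased estimators of truncated Sobolev norms, which exist because the mean of the data is linear in $g$. Here the mean of a count is linear in $g^2$. A quadratic form in $g$ is not a smooth function of these means near zero, and the lower bound exploits this.

The form of \eqref{gtilde} can be motivated as follows. At a single level $j$, the smoothed root histogram has approximation error of order $2^{-j(s\wedge1)}$ and smoothing bias of order $a_j$. Balancing the two gains nothing from smoothness beyond $s=1$. In \eqref{gtilde}, each further level contributes only a difference. Its bias is appreciable only where the counts are small and $f$ has a large relative oscillation. A smooth function has few such places, even when it has zeros.

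\subsection{Lower Bound}

\begin{thm}\label{LB}
Let $s>t>0$ and assume \textup{(A)}. There is $\kappa_0>0$ with the following property. For each $\eta\in(0,1)$ there are $c_\eta>0$ and $n_0$ such that, for all $n\ge n_0$ and $\kappa\in[0,\kappa_0]$,
$$\rho_\kappa^\ast(\eta)\ge c_\eta\max\Big\{n^{-\frac{2t}{4t+1}},\ \min\big\{(n\ln n)^{-\frac s{2s+1}},(\kappa n\ln n)^{-s}\big\}\Big\}.$$
\end{thm}

\begin{cor}\label{rate}
Let $s>1/2$, $0<t<s$ and $\eta\in(0,1)$, and assume \textup{(A)}.
\begin{enumerate}
\item If $s<2t$, then $\rho_0^\ast(\eta)\asymp(n\ln n)^{-s/(2s+1)}$.
\item If $s\ge2t$, then $\rho_0^\ast(\eta)$ has order $n^{-2t/(4t+1)}$ up to a factor of at most $(\ln n)^5$.
\item Let $s\le1$, $s<2t$ and $\kappa=\kappa_0n^{-a}$ for a fixed $a\ge0$. Put $a_-=1-\frac{2t}{s(4t+1)}$ and $a_+=\frac{2s}{2s+1}$. Then
$$\rho_\kappa^\ast(\eta)\asymp\begin{cases}(n\ln n)^{-s/(2s+1)},&a>a_+,\\ (n^{1-a}\ln n)^{-s},&a_-<a\le a_+.\end{cases}$$
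For $a\le a_-$, the order is $n^{-2t/(4t+1)}$ up to a factor of at most $(\ln n)^5$.
\end{enumerate}
\end{cor}

\begin{proof}
In part 1, and in part 3 with $a>a_-$, the stated rate exceeds $n^{-2t/(4t+1)}$ by a power of $n$. Apply Theorem~\ref{UB} with $y=c\ln n$ for a small $c$. In the other cases take $y=1$. Theorem~\ref{LB} gives the lower bounds.
\end{proof}

\section{Alternative settings}

\paragraph{Hellinger separation and Fisher information}
One may measure the separation by the Hellinger distance $\dist(g,\cG_0\cap B_s(R))$ to the null densities. This enlarges the alternative, so the lower bound for $\kappa=0$ remains valid.

Take $s=1$, $\|h\|_{\mathcal B_1}^2=\|h\|^2+\|h'\|^2$ and $R>1$. Then $H_0$ says that the Fisher information $4\|g'\|^2$ is at most $4(R^2-1)$, and the two distances are comparable. To see this, let $h\in B_1(R)$ with $\|g-h\|=\epsilon$ small. The positive part $h_+$ satisfies $\|g-h_+\|\le\epsilon$ and $\|h_+'\|^2\le R^2-1+2\epsilon$. For a suitable $C$, the function $h_1=(1-C\epsilon)h_+$ has $\|h_1'\|^2\le R^2-1$ and $1-C'\epsilon\le\|h_1\|\le1$. Since $\int h_1\ge\|h_1\|^2/\sup h_1\ge c$, adding a nonnegative constant of order at most $\epsilon$ gives an element of $\cG_0\cap B_1(R)$.

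Hence, for $1/2<t<1$ and under (A), the Hellinger separation rate for testing a bound on the Fisher information is $(n\ln n)^{-1/3}$.

\paragraph{Comparison with white noise}
Take the wavelet norms, $\kappa=0$ and $t<s<2t$, and assume (A). Let $\rho=n^{-\gamma}$ with $\frac s{2s+1}<\gamma<\frac{2t}{4t+1}$. By \cite[Theorem 3.1]{Gut}, separation $C_\eta n^{-2t/(4t+1)}$ suffices for total error $\eta$ in \eqref{wn}. So the minimax total error tends to $0$ in white noise, while by Theorem~\ref{LB} it tends to $1$ under sampling. The agreement of the two models for simple hypotheses~\cite{RSH} therefore does not extend to composite ones, at any order of smoothness.

\paragraph{Open problems}
For $s>1$ we have not shown that the term $(\kappa n\ln n)^{-s}$ is sharp, nor that the upper bound holds for the Hellinger distance to the null densities. We have not removed the factor $(\ln n)^5$ in the signal detection regime. The range $s\le1/2$ is not covered by our upper bound.

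\section{Proof of Theorem \ref{UB}}

\subsection{General preparations}

Throughout this section, $n$ is large and $g\in\cG_\kappa\cap(B_s(R)\cup B_t(R))$.

\paragraph{The parameters}
Put $\zeta=(my)^{-1/2}$. For $A\in\cI_j$,
$$|A|a_j^2=\zeta^2,\qquad y\lambda_A=f_A/a_j^2=\|g\|_A^2/\zeta^2,\qquad \zeta^2U=\varrho^2.$$
We have $E^2m^{1/(4t+1)}\le U\le nL$. It follows that $2^{J+1}\ge\max\{m^{2/(4t+1)},Um^{1/(4t+1)}\}$, whereas $\varrho^{-1/s}\le m^{2t/(s(4t+1))}$. Since $t<s$, we obtain
\begin{equation}\label{par}
\begin{gathered}
2^{j_1}\le U\le2^{j_0+1},\qquad my\,2^{-2sj_0}\le CU,\\
L2^{-Jt}\le C\varrho,\qquad cL\le J-j_0\le j_2\le CL.
\end{gathered}
\end{equation}
In Case II, $\varrho<(my)^{-s/(2s+1)}$. This forces $s\le1$ and $\varrho\ge(\kappa my)^{-s}$, so that
\begin{equation}\label{floor}
f\ge\kappa\ge a_{j_0}^2\qquad\text{in Case II.}
\end{equation}
By \eqref{BH}, \eqref{par} and the contraction property of $S_j$,
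\begin{equation}\label{approx}
\sup_{h\in B_s(R)\cup B_t(R)}\|h-Ph\|\le C\varrho/L,\qquad \|g-g_{j_2}\|\le2\|g-\Pi_{j_2}g\|\le C/n.
\end{equation}

\paragraph{Unbiased estimation}
\begin{lemma}\label{poisson}
Let $\Psi$ be even, entire and real on $\mathbb R$. Suppose that $|\Psi(v+w)-\Psi(v)|\le\omega(v)e^{2|w|}$ for $v\ge0$ and $w\in\mathbb C$. If $N$ is Poisson$(\lambda)$ and $z>0$, then
$$\EW\widehat\Psi^z(N)=\Psi(\sqrt{z\lambda}),\qquad \Var\widehat\Psi^z(N)\le\omega(\sqrt{z\lambda})^2e^{55z}.$$
\end{lemma}

\begin{proof}
Cauchy's estimate gives $|\psi_k|\le\omega(0)(e/k)^{2k}$ for $k\ge1$. Hence $\sum_k|\psi_k|z^k(N)_k$ is at most a constant times $2^N$, and we may take first and second moments termwise. Let $F(\lambda)=\Psi(\sqrt{z\lambda})$, which is entire. The identities
$$\EW(N)_a=\lambda^a,\qquad \EW(N)_a(N)_b=\sum_k\binom ak\binom bk k!\,\lambda^{a+b-k}$$
show that the mean is $F(\lambda)$ and the variance is $\sum_{k\ge1}\lambda^kF^{(k)}(\lambda)^2/k!$.

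Let $\lambda>0$. On the circle $|\xi-\lambda|=k\sqrt{\lambda/z}$, the root with nonnegative real part satisfies $|\sqrt{z\xi}-\sqrt{z\lambda}|\le k$. Cauchy's estimate and $k!\le k^k$ give
$$|F^{(k)}(\lambda)|\le\omega(\sqrt{z\lambda})\,e^{2k}(z/\lambda)^{k/2}.$$
Sum over $k$ and use $e^4<55$.
\end{proof}

By the Paley--Wiener theorem, $|K(w)|\le C_k(1+|w|)^{-k}e^{|\mathrm{Im}\,w|}$ for every $k$. Therefore
$$|\Psi_1'(w)|\le Ce^{|\mathrm{Im}\,w|},\qquad |\Psi_2(w)|\le C(1+|\mathrm{Re}\,w|)^{-4}e^{|\mathrm{Im}\,w|}.$$
So the lemma applies to $\Psi_1$ with $\omega=C$, and to $\Psi_2$ with $\omega(v)=C(1+v^2)^{-2}$. Since $K\ge0$, we also have $\Psi_2(v)\asymp(1+v^2)^{-2}$ on $\mathbb R$.

Each $\widehat g^{(i)}$ is a sum of at most $CL$ step functions. Those with index $j$ take independent values, of variance at most $Ca_j^2e^{110y}$, on intervals of length at most $2^{-j}$. By the Cauchy--Schwarz and Minkowski inequalities,
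\begin{equation}\label{cov}
\Var\langle\widehat g^{(i)},h\rangle\le\sigma^2\|h\|^2\quad(h\in L_2),\qquad\text{where }\sigma^2=CL^2e^{110y}\zeta^2.
\end{equation}

For $v\ge0$, evenness of $K$ gives
\begin{equation}\label{psi}
0\le\Psi_1'(v)=2\int_0^vK\le\min\{1,Cv\},\qquad \beta(v):=\Psi_1(v)-v=2\int_v^\infty(x-v)K(x)\,\mathrm dx.
\end{equation}
Thus $\beta$ is bounded and $|\beta'(x)|\le C(1+x)^{-4}$. Integrating this bound yields
\begin{equation}\label{beta}
|\beta(v')-\beta(v)|\le\frac C{(1+v_0)^2}\cdot\frac{|v'-v|}{1+v}\qquad\text{for }v,v'\ge v_0\ge0.
\end{equation}

\paragraph{Polynomials}
\begin{lemma}\label{poly}
Let $A\in\cI_j$, let $i\ge j$, and let $\pi\ne0$ be a polynomial of degree less than $p$. With sums over the $I\in\cI_i$ contained in $A$,
\begin{enumerate}
\item[(a)] $\sum_Io_I(\pi)^2\le C4^{j-i}o_A(\pi)^2$;
\item[(b)] $\sum_I\osc_I(\pi)^2/(\pi^2)_I\le C\,o_A(\pi)^2/\|\pi\|_A^2\le C$;
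\item[(c)] $o_A(\pi)\le C\|S_{j+\ell}\pi-S_j\pi\|_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, let $A=[0,1]$ and $\|\pi\|=1$. Equivalence of norms gives $\sup|\pi'|\le Co_A(\pi)$. This proves (a). It also proves (b) when $o_A(\pi)$ is below a small constant, since then $|\pi|\ge1/2$.

For the rest of (b), it suffices to bound the sum by $C$. Each term is at most $C$, by equivalence of norms on $I$. Let $\delta_I$ be the distance from $I$ to the real parts of the complex roots of $\pi$. At most $C$ intervals have $\delta_I<|I|$. On the others, $|\pi'/\pi|\le p/\delta_I$, so the term is at most $C|I|^2/\delta_I^2$. These bounds sum to at most $C\sum_{k\ge1}k^{-2}$.

For (c), a polynomial with mean zero on each interval of $\cI_\ell$ has at least $2p$ zeros. So $\|\Pi_\ell\cdot\|$ is a norm on polynomials of degree less than $2p$, and
$$\|\pi^2-1\|\le C\|\Pi_\ell\pi^2-1\|\le C\|S_\ell\pi-1\|.$$
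By compactness, $\|q_1q_2\|\ge c\|q_1\|\|q_2\|$ for polynomials of degree less than $p$. Apply this to $\pi-1$ and $\pi+1$. Both have norm at least $o_A(\pi)$, and one has norm at least $1$.
\end{proof}

\subsection{Preliminary bounds on $\cN$ and the bias}

\begin{lemma}\label{null}
Under $H_0$, $\cN\le CU$.
\end{lemma}

\begin{proof}
On $A\in\cI_j$ we have $0\le f-\inf_Af\le2g\osc_Ag$. Averaging does not increase variance, so $D_A\le4f_A\osc_A(g)^2$ and
\begin{equation}\label{NA}
\cN_A\le\frac{4\osc_A(g)^2}{f_A+a_j^2}.
\end{equation}

\emph{Case I.} Let $0\le l\le j$ and $Q\in\cI_l$. Write $g=\pi+u$ on $Q$, with $\pi$ from \eqref{BH2} for $r=s$. For $A\subset Q$,
$$(\pi^2)_A\le2(f_A+a_j^2)\Big(1+a_j^{-2}\sup_Qu^2\Big).$$
Use $\osc_A(g)^2\le2\osc_A(\pi)^2+2\osc_A(u)^2$ in \eqref{NA}. Lemma~\ref{poly}(b) and \eqref{BH2} give
$$\sum_{A\in\cI_j,\,A\subset Q}\cN_A\le C\big(1+a_j^{-2}|Q|^{2s-1}[g]_{s,Q}^2\big).$$
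Summing over $Q$ yields $\cN_j\le C(2^l+my\,2^{-j}2^{-l(2s-1)})$. Write $j=j_0+i$ and choose $l=\max\{0,j_0-\lfloor i/(2s)\rfloor\}$. By \eqref{par},
$$\cN_j\le C\big(1+U2^{-i/(2s)}\big).$$
Hence $\cN\le C(L^3+U)\le CU$.

\emph{Case II.} Here $s\le1$, so the polynomial in \eqref{BH2} is constant and $\sum_{A\in\cI_j}\osc_A(g)^2\le C2^{-j(2s-1)}$. By \eqref{floor}, the denominator in \eqref{NA} is at least $\max\{a_j^2,a_{j_0}^2\}$. With \eqref{par} we get
$$\theta_j^2\cN_j\le CU2^{-2s(j-j_0)}\quad(j\ge j_0),\qquad \theta_j^2\cN_j\le CU2^{-(3-2s)(j_0-j)}\quad(j<j_0).$$
These bounds are summable against $(1+|j-j_0|)^2$.
\end{proof}

The next lemma holds under both hypotheses and is the central step.

\begin{lemma}\label{bias}
$\|\widetilde g-g\|^2\le C\varrho^2(1+\cN/U)$.
\end{lemma}

\begin{proof}
Put $d_j=a_j[\beta(g_{j+1}/a_j)-\beta(g_j/a_j)]$ and $\tau=\sum_{j=J}^{j_2-1}d_j$. By telescoping,
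$$\widetilde g-g=(g_{j_2}-g)+a_{j_1}\beta(g_{j_1}/a_{j_1})+\sum_{j=j_1}^{J-1}d_j+\tau.$$
The first two terms have norm at most $C\varrho$, by \eqref{par} and \eqref{approx}. It remains to bound the squared norm of the rest by $C\zeta^2(U+\cN)$. From \eqref{beta}, using \eqref{floor} when $j<j_0$,
\begin{equation}\label{dj}
|d_j|\le C\theta_j\frac{|g_{j+1}-g_j|}{1+g_j/a_j}.
\end{equation}
We also use $|\sqrt x-\sqrt{x'}|\le|x-x'|/\sqrt x$ in the form
\begin{equation}\label{chi}
\|g_i-g_j\|_A^2\le|A|D_A/f_A\qquad(A\in\cI_j,\ f_A>0,\ j\le i\le J').
\end{equation}

\emph{Step 1: levels beyond $J$.} Fix $A\in\cI_J$. Let $\pi$ be the restriction of $Pg$ to $A$, and $e_A=\|g-\pi\|_A$. We claim that
\begin{equation}\label{tail}
\|\tau\|_A\le C\|g_{J'}-g_J\|_A\min\{1,L\zeta/\|g\|_A\}+CLe_A.
\end{equation}
For $I\in\cI_j$, let $\Gamma_I(h)=\zeta o_I(h)/(\zeta+\|h\|_I)$. Since $o_I(h)\le\|h\|_I$, this functional is $2$-Lipschitz on $L_2(I)$. The contraction property gives $\|g_{j+1}-g_j\|_I\le2o_I(g)$, so $\|d_j\|_I\le C\Gamma_I(g)$ by \eqref{dj}. For $j\ge J$, Lemma~\ref{poly}(a) and (b) now give
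$$\|d_j\|_A\le C\Big(\sum_{I\in\cI_j,\,I\subset A}\Gamma_I(\pi)^2\Big)^{1/2}+Ce_A\le Co_A(\pi)\min\Big\{2^{J-j},\frac\zeta{\|\pi\|_A}\Big\}+Ce_A.$$
There are at most $CL$ levels, so
$$\|\tau\|_A\le Co_A(\pi)\min\{1,L\zeta/\|\pi\|_A\}+CLe_A.$$
If $e_A\ge\|g\|_A/2$, then $o_A(\pi)\le2e_A$, and \eqref{tail} follows. Otherwise $\|\pi\|_A\ge\|g\|_A/2$, and Lemma~\ref{poly}(c) with the contraction property gives $o_A(\pi)\le C(\|g_{J'}-g_J\|_A+2e_A)$. This proves \eqref{tail}.

By \eqref{approx}, $\sum_{A\in\cI_J}L^2e_A^2\le C\varrho^2$. These terms are thus accounted for, and we omit them below.

\emph{Step 2: heavy intervals.} Call $A\in\cI_j$, $j_1\le j\le J$, \emph{heavy} if $f_A\ge a_j^2$, and \emph{light} otherwise. As $f_A/a_j^2=y\lambda_A$, subintervals of light intervals are light.

For heavy $A\in\cI_j$ with $j<J$, \eqref{dj} and \eqref{chi} give
$$\|d_j\|_A^2\le C\theta_j^2\,\frac{|A|a_j^2D_A}{f_A^2}\le C\zeta^2\theta_j^2\cN_A.$$
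The sum of all these pieces $d_j\mathbf 1_A$ has norm at most $C\zeta\sum_j\theta_j\sqrt{\cN_j}\le C\zeta\sqrt{\cN}$, by the Cauchy--Schwarz inequality.

For heavy $A\in\cI_J$, \eqref{chi} bounds the square of the first term in \eqref{tail} by $CL^2\zeta^2\cN_A$. Since $w_J\ge cL^2$, these bounds sum to at most $C\zeta^2\cN$.

\emph{Step 3: light intervals.} The maximal light intervals are disjoint. On such an interval $A$, of level $l$, what remains is $\sum_{j=l}^{J-1}d_j+\tau$. Note that $l\ge j_0$ in Case I, and $l>j_0$ in Case II by \eqref{floor}. Also $D_A\le4a_l^4\cN_A$.

By \eqref{psi}, the map $x\mapsto a\Psi_1(\sqrt x/a)$ is $(C/a)$-Lipschitz. As the $a_j$ grow geometrically,
$$\Big\|\sum_{j=l}^{J-1}d_j+(g_J-g_l)\Big\|_A\le C\sum_{j=l}^{J-1}\frac{\|f_{j+1}-f_j\|_A}{a_j}\le C\frac{\sqrt{|A|D_A}}{a_l}\le C\zeta\sqrt{\cN_A}.$$
Put $H_A=\|g_{J'}-g_l\|_A$. By contraction, $\|g_J-g_l\|_A\le H_A$, and hence $\|g_{J'}-g_J\|_A\le2H_A$. By \eqref{tail}, the contribution of $A$ to the squared norm is therefore at most $C(\zeta^2\cN_A+H_A^2)$.

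If $y\lambda_A\ge1/4$, then \eqref{chi} gives $H_A^2\le16\zeta^2\cN_A$. If $y\lambda_A<1/4$, then $H_A^2\le2\|g\|_A^2\le\zeta^2$, and it suffices to count these intervals. At most $2^{j_1}\le U$ of them have level $j_1$. Each of the others has a heavy parent $Q$ of level at least $j_0$, with $\lambda_A<\lambda_Q/4$. Then $f_A<f_Q/2$, so $D_Q\ge f_Q^2/4$ and $\cN_Q\ge1/16$. There are thus at most $U+32\cN$ such intervals.

Since $w_j\ge1$ for $j\ge j_0$, the light intervals contribute at most $C\zeta^2(U+\cN)$ in total.
\end{proof}

\subsection{Estimation of $\cN$ and of the distance}

\begin{lemma}\label{Tlemma}
With probability tending to one, $c\cN-U\le T\le C\cN+U$.
\end{lemma}

\begin{proof}
Fix $A\in\cI_j$. Let $k=2^{J'-j}$, let $\lambda_1,\dots,\lambda_k$ be the means of its subintervals in $\cI_{J'}$, and let $\lambda=\lambda_A$. Then
$$X:=\EW V_A=k\sum_i\lambda_i^2-\lambda^2=(m|A|)^2D_A,\qquad \cN_A=\frac{y^2X}{(1+y\lambda)^2}\le k.$$
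Since $\Psi_2(\sqrt{y\lambda})\asymp(1+y\lambda)^{-2}$, we have $\EW T\asymp\cN$.

The variable $V_A$ is the sum, over ordered pairs of distinct points in $A$, of the kernel $k\mathbf 1\{\text{same subinterval}\}-1$. Put $Z=k^2\sum_i\lambda_i^2=k(\lambda^2+X)$. The variance formula for such Poisson sums gives
$$\Var V_A\le2(Z+\lambda^2)+4\sum_i\lambda_i(k\lambda_i-\lambda)^2\le4Z+4X\sqrt Z.$$
Here we used $\sum_i(k\lambda_i-\lambda)^2=kX$ and $k\max_i\lambda_i\le\sqrt Z$. So $\EW V_A^2\le C(X^2+Z)$. By independence and Lemma~\ref{poisson},
$$\Var\big(y^2\widehat\Psi_2^y(N_A^{(3)})V_A\big)\le Ce^{55y}\frac{y^4(X^2+Z)}{(1+y\lambda)^4}\le Cy^2e^{55y}k(1+\cN_A).$$
Terms of the same level are independent, and there are at most $CL$ levels. Hence
$$\Var T\le CLy^2e^{55y}\sum_jw_j^2\big(2^J+2^{J-j}\cN_j\big).$$
Now $w_j\le CL^2$, $2^J\le U^2/E^2$ and $w_j2^{J-j}\le CL^22^{J-j_0}\le CL^2U/E^2$. It follows that $\Var T\le CL^{-4}(U+\cN)^2$. Chebyshev's inequality completes the proof.
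\end{proof}

Let $\cE=(\Sigma+\varrho^2)^{1/2}\mathbb B$. Comparing support functions shows that
\begin{equation}\label{fat}
PB_s(R)\subset\cE\subset PB_s(R)+\varrho\mathbb B.
\end{equation}

\begin{lemma}\label{Wlemma}
Let $\delta=\dist(P\widetilde g,\cE)$. With probability tending to one, $W\le2\delta^2+\varrho^2$ and, if $\delta\ge\varrho$, also $W\ge\delta^2/4-\varrho^2$.
\end{lemma}

\begin{proof}
Put $v=P\widetilde g$. Since $\Psi_1$ is $1$-Lipschitz, \eqref{gtilde} gives $\|v\|\le CL$. For $\mu\ge0$, let
$$G(\mu)=\langle v,M_\mu v\rangle-\mu=\min_x\Big\{\|v-x\|^2+\mu\big(\langle x,(\Sigma+\varrho^2)^{-1}x\rangle-1\big)\Big\}.$$
The minimiser is $v-M_\mu v$. Evaluate the objective at the point of $\cE$ nearest to $v$. Strong convexity gives $G(\mu)+(\|M_\mu v\|-\delta)^2\le\delta^2$, that is,
\begin{equation}\label{G}
G(\mu)\le2\delta\|M_\mu v\|-\|M_\mu v\|^2\le2\delta^2-\tfrac12\|M_\mu v\|^2.
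\end{equation}

The term with index $\mu$ in $W$ is unbiased for $G(\mu)$. By \eqref{cov} and $0\le M_\mu\le1$, its variance is at most $2\sigma^2\|M_\mu v\|^2+\sigma^4p2^J$. The grid has at most $CL$ points. By Chebyshev's inequality, with probability at least $1-C/L$, every term deviates from its mean by at most
$$\tfrac1{16}\|M_\mu v\|^2+CL^2\sigma^22^{J/2}\le\tfrac1{16}\|M_\mu v\|^2+\varrho^2.$$
The last step uses $\sigma^22^{J/2}\le C\varrho^2/L^3$. With \eqref{G}, this proves the upper bound on $W$.

Let $\delta\ge\varrho$. By Lagrange duality, $G(\mu^\ast)=\delta^2$ for some $\mu^\ast>0$. The bounds $G(\mu)\le\mu\|v\|^2/\varrho^2$ and $G(\mu)\le\|v\|^2-\mu$ give $\varrho^4/\|v\|^2\le\mu^\ast\le\|v\|^2$. As $\varrho\ge n^{-1/2}$, the grid contains some $\mu\in[\mu^\ast/2,\mu^\ast]$. The function $G$ is concave and $G(0)=0$, so $G(\mu)\ge\delta^2/2$. Then $\|M_\mu v\|\le2\delta$ by \eqref{G}, and the lower bound follows.
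\end{proof}

\subsection{Conclusion}\label{conclusion}

Work on the events of Lemmas~\ref{Tlemma} and~\ref{Wlemma}, whose probability tends to one uniformly.

Under $H_0$, Lemma~\ref{null} gives $T\le C_1U$ for a suitable $C_1$. Lemma~\ref{bias} and \eqref{fat} give $\delta\le\|\widetilde g-g\|\le C\varrho$, so $W\le C_2\varrho^2$ for a suitable $C_2$. With these constants, the test \eqref{test} accepts.

Conversely, suppose that $g\in\cG_\kappa\cap B_t(R)$ and the test accepts. Then $\cN\le CU$ and $\delta\le C\varrho$. By Lemma~\ref{bias}, \eqref{approx} and \eqref{fat},
$$\dist(g,B_s(R))\le\|g-Pg\|+\|g-\widetilde g\|+\delta+\varrho+\sup_{h\in B_s(R)}\|h-Ph\|\le C_3\varrho.$$
So the total error at separation $\rho=C_3\varrho$ tends to zero. As $m=n/8$, the theorem follows.\qed

\section{Proof of Theorem \ref{LB}}

\subsection{Description of the Strategy}

Let $F\ge0$ with $\int F\ge1$. A Poisson process of intensity $2nF$ has at least $n$ points with probability tending to one. On that event, $n$ randomly chosen points form a sample from $F/\int F$. Any test for \eqref{problem} can therefore be applied to the process.

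Take two priors on $F$. Suppose that the root of $F/\int F$ satisfies $H_0$ under the first and $H_1$ under the second, each with probability tending to one. Let $\PR_0,\PR_1$ be the resulting laws of the process. Then every test has total error at least
\begin{equation}\label{lecam}
1-\mathrm{TV}(\PR_0,\PR_1)-o(1).
\end{equation}
We use one family of intensities and two pairs of priors, one pair for each term of the maximum.

\subsection{Application to our Problem}

\paragraph{A family of intensities}
Let $\phi(z)=\exp(-1/(z(\frac12-z)))$ for $0<z<\frac12$, and $\phi=0$ elsewhere. For $k\ge1$ and an integer $q\le|I_\ast|k$, choose disjoint intervals $I_1,\dots,I_q\subset I_\ast$ of length $1/k$. Let $\phi_i$ be $\phi$ transported affinely from $[0,1]$ to $I_i$. For $b>0$ and $x\in[-\frac12,\infty)^q$, put
$$F_x=(g_\ast+b)^2+b^2\sum_ix_i\phi_i.$$
Since $g_\ast$ vanishes on $I_\ast$,
$$\sqrt{F_x}=g_\ast+b+u_x,\qquad u_x=b\sum_i\big(\sqrt{1+x_i\phi_i}-1\big).$$
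Define $\alpha(x)=\sum_i\min\{x_i^2,|x_i|\}$ and $\alpha'(x)=\sum_ix_i^2\mathbf 1\{|x_i|\le\frac12\}$.

\begin{lemma}\label{family}
For $r\in\{0,t,s\}$,
$$\|u_x\|_{\mathcal B_r}^2\le Cb^2k^{2r-1}\alpha(x),\qquad
\dist(\sqrt{F_x},B_s(2R))\ge cb\sqrt{\alpha'(x)/k}-Ck^{-s}.$$
\end{lemma}

\begin{proof}
For $\xi\in[-\frac12,1]$, the $C^p$-norm of $\sqrt{1+\xi\phi}-1$ is at most $C|\xi|$. Let $\xi\ge1$. Each derivative of order between $1$ and $p$ is a linear combination of terms
$$(1+\xi\phi)^{1/2-l}\xi^l\phi^{(i_1)}\cdots\phi^{(i_l)},\qquad 1\le l\le p.$$
We have $|\phi^{(i)}|\le C\phi^{1-1/(2p)}$ for $i\le p$. Each term is therefore at most $C(\xi\phi)^{1/2-l}\xi^l\phi^{l-1/2}=C\sqrt\xi$. The function itself is at most $\sqrt\xi$. Scaling gives the first bound in $L_2$ and in $H^p$. The inequality $\|u\|_{H^r}\le C\|u\|^{1-r/p}\|u\|_{H^p}^{r/p}$ gives it for $r=t$ and $r=s$.

Let $|\xi|\le\frac12$, and let a polynomial of degree less than $p$ be within $\epsilon$ of $\sqrt{1+\xi\phi}$ in $L_2[0,1]$. It is then within $\epsilon$ of $1$ on $[\frac12,1]$, and hence within $C\epsilon$ of $1$ on $[0,1]$. This forces $\epsilon\ge c|\xi|$. On the other hand, by \eqref{BH}, each $h\in B_s(2R)$ is within $Ck^{-s}$, on $\bigcup_iI_i$, of a function that is such a polynomial on every $I_i$. The second bound follows.
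\end{proof}

Let $\omega_0=\min\{\frac15,\frac12(R-\|g_\ast\|_{\mathcal B_s}),\frac12(R-\|g_\ast\|_{\mathcal B_t})\}$. Choose $b_0>0$ so that the constant function $b_0$ has $\mathcal B_r$-norm at most $\omega_0$ for $r\in\{0,t,s\}$, and set $\kappa_0=b_0^2/4$.

Suppose that $2\sqrt\kappa\le b\le b_0$ and $\|u_x\|\le\omega_0$. Then $1\le\int F_x\le2$ and $F_x\ge b^2/2$. Consequently $g_x=(F_x/\int F_x)^{1/2}$ lies in $\cG_\kappa$, and
\begin{equation}\label{member}
\begin{gathered}
g_x\in B_r(R)\quad\text{if }\|u_x\|_{\mathcal B_r}\le\omega_0\qquad(r=s,t),\\
\dist(g_x,B_s(R))\ge\tfrac12\dist(\sqrt{F_x},B_s(2R)).
\end{gathered}
\end{equation}

\paragraph{The signal detection term}
This is Ingster's argument~\cite{Ing}. Take $b=b_0$, $k=n^{2/(4t+1)}$ and $q=\lfloor|I_\ast|k\rfloor$. Under the null let $x=0$. Under the alternative let the $x_i$ be independent and uniform on $\{\pm\xi\}$, where $\xi=\gamma k^{-t}$.

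For small $\gamma$ and large $n$, Lemma~\ref{family} and \eqref{member} place the two priors in $H_0$ and in $H_1$ with $\rho=c\xi$. Under $\PR_0$, the likelihood ratios for $x$ and $x'$ have product moment $\exp(2nb^2\sum_ix_ix_i'\int\phi_i^2)$. Hence
$$1+\chi^2(\PR_1,\PR_0)\le\cosh(2n\xi^2/k)^q\le\exp(2n^2\xi^4/k)=\exp(2\gamma^4).$$
For $\gamma$ small in terms of $\eta$, \eqref{lecam} gives $\rho_\kappa^\ast(\eta)\ge c_\eta n^{-2t/(4t+1)}$.

\paragraph{Priors for the second term}
\begin{lemma}\label{priors}
Let $D\ge1$ be an integer and $0<\epsilon\le\frac12$. There are probability measures $\nu_0,\nu_1$ on $[-\frac12,D^2/\epsilon]$ with the same first $D$ moments and
$$\int|x|\,\mathrm d\nu_0\le\tfrac54\epsilon,\qquad \int|x|\,\mathrm d\nu_1\le\tfrac98,\qquad \nu_1(\{\tfrac12\})\ge\tfrac13.$$
\end{lemma}

\begin{proof}
Let $z_l=l^2/\epsilon$ and $\Omega(x)=x(x^2-\frac14)\prod_{l=1}^D(1-x/z_l)$. Let $\nu$ be the signed measure with mass $1/\Omega'(z)$ at each root $z$ of $\Omega$. It is a multiple of a divided difference of order $D+2$, so it annihilates polynomials of degree at most $D+1$.

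We have $\nu(\{0\})=-4$, $\nu(\{\frac12\})\ge2$ and $\nu(\{-\frac12\})>0$. Moreover,
$$|\Omega'(z_l)|=(z_l^2-\tfrac14)\prod_{i\le D,\,i\ne l}\Big|1-\frac{l^2}{i^2}\Big|
=(z_l^2-\tfrac14)\frac{(D-l)!\,(D+l)!}{2\,(D!)^2}\ge\frac{z_l^2}3.$$
Thus $\sum_lz_l|\nu(\{z_l\})|\le3\epsilon\sum_ll^{-2}\le5\epsilon$. The positive and negative parts of $\nu$ have a common mass, which lies in $[4,6]$. Normalise them to obtain $\nu_1$ and $\nu_0$, respectively.
\end{proof}

We choose a large constant $A_1$, then a small $\epsilon$, then a large $A_2$, and set
\begin{gather*}
b^2=\max\{4\kappa,(nL)^{-2s/(2s+1)}\},\qquad k=A_2nLb^2,\\
q=\lceil A_1k^{1-2s}b^{-2}\rceil,\qquad D=\lceil3\log_2n\rceil.
\end{gather*}
Then $k\to\infty$, $b\le b_0$ for large $n$, and
\begin{equation}\label{ks}
k^{-s}\asymp\min\{(nL)^{-s/(2s+1)},(\kappa nL)^{-s}\}.
\end{equation}
We may assume $k^{-s}\ge n^{-2t/(4t+1)}$, since otherwise the signal detection term already proves the theorem. Then $q\ge A_1A_2nLk^{-2s}\ge n^{1/(4t+1)}$, and
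$$A_1k^{-2s}\le qb^2/k\le2A_1k^{-2s}.$$
As $k^{2s}b^2\ge A_2^{2s}$, the requirement $q\le|I_\ast|k$ holds for large $A_2$.

Draw $x$ from $\nu_0^{\otimes q}$ or $\nu_1^{\otimes q}$. The coordinates are $O(L^2)$, while $q$ is at least a power of $n$. By Chebyshev's inequality and Lemma~\ref{family}, the following holds with probability tending to one.
\begin{itemize}
\item Under $\nu_0^{\otimes q}$, $\alpha(x)\le2\epsilon q$. Hence $\|u_x\|_{\mathcal B_r}^2\le CA_1\epsilon$ for $r\in\{0,s\}$.
\item Under $\nu_1^{\otimes q}$, $\alpha(x)\le2q$ and $\alpha'(x)\ge q/16$. Hence $\|u_x\|_{\mathcal B_r}^2\le CA_1k^{2(t-s)}\to0$ for $r\in\{0,t\}$, and $\dist(\sqrt{F_x},B_s(2R))\ge(c\sqrt{A_1}-C)k^{-s}$.
\end{itemize}
Here $c$ and $C$ do not depend on $A_1,\epsilon,A_2$. Choose $A_1$ with $c\sqrt{A_1}-C\ge3$, and then $\epsilon$ with $CA_1\epsilon\le\omega_0^2$. By \eqref{member}, the two priors concentrate on $H_0$ and on $H_1$ with $\rho=k^{-s}$.

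\paragraph{Statistical distance}
Write
$$F_x=\Big((g_\ast+b)^2-\tfrac12b^2\sum_i\phi_i\Big)+b^2\sum_i(x_i+\tfrac12)\phi_i.$$
All summands are nonnegative, so the process is a superposition of independent processes. The first does not depend on $x$. The $i$th of the others consists of a Poisson$(\vartheta_i)$ number of points with density proportional to $\phi_i$, where
$$0\le\vartheta_i=2nb^2(x_i+\tfrac12)\int\phi_i\le\frac{4D^2}{\epsilon A_2L}=:\Lambda.$$
Only these counts carry information about $x$. For large $A_2$ we have $\Lambda\le D/(4e)$.

A mixed Poisson count equals $a$ with probability $\sum_{l\ge0}(-1)^l\EW\vartheta^{a+l}/(a!\,l!)$. The moments of $\vartheta_i$ under the two priors agree up to order $D$, and those of order $j$ differ by at most $\Lambda^j$. The two laws of one count are therefore at total variation distance at most
$$\sum_{j>D}\frac{(2\Lambda)^j}{j!}\le\sum_{j>D}\Big(\frac{2e\Lambda}j\Big)^j\le2^{-D}.$$
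The $q$ counts are independent, so $\mathrm{TV}(\PR_0,\PR_1)\le q2^{-D}\le A_2nL\,n^{-3}\to0$.

\paragraph{Conclusion}
By \eqref{lecam}, every test has total error $1-o(1)$ or more at separation $k^{-s}$. Together with \eqref{ks} and the signal detection term, this proves Theorem~\ref{LB}.\qed

\end{document}
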